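# The macroscopic geometry of random K-SAT at large K is that of a random code

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of solutions of a random $K$-CNF formula with $N$ variables and $a2^KN$ clauses, for fixed $0<a<\ln 2$, in the limit $N\to\infty$ followed by $K\to\infty$. We prove that, at distances of order $N$, this set has the geometry of a random code in which each assignment is kept independently with probability $e^{-aN}$. Every quantity obtained from normalized Hamming distances by finitely many continuous operations, maxima, minima and free energies, taken over solutions or over all assignments, has the same deterministic limit in both models. In this limit the solutions attain the sphere-covering bound, all Hamming balls of a given larger radius contain the same number of solutions to leading exponential order, and any two solutions are linked by boundedly many jumps that barely exceed the covering radius. The main step shows that solutions come close to each of exponentially many prescribed targets, provided these have enough entropy. It combines a weighted second moment with the symmetries of the ensemble and Finner's inequality. We obtain no rate of convergence in $K$.

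## 1. Introduction and outline

Let $\Sigma_N=\{-1,1\}^N$ be the set of assignments of $N$ Boolean variables. A $K$-clause selects $K$ variables and forbids one of their $2^K$ joint values. The random formula $F=F_K(N,M)$ consists of $M=\lceil\alpha N\rceil$ independent uniform clauses, and $S=S(F)$ is its set of solutions. We write
$$\alpha=a\,2^K,\qquad 0<a<\ln 2,$$
and keep $a$ fixed. To leading order in $K$, these values of $a$ make up the satisfiable phase [2]. The exact threshold was found for large $K$ in [8], and for all $K\ge3$ in the recent preprint [22].

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$. The distance $d$ is the Hamming distance divided by $N$, and $H_2(x)=-x\ln x-(1-x)\ln(1-x)$.

Mézard, Mora and Zecchina [17] and Daudé, Mézard, Mora and Zecchina [6] probed the geometry of $S$ through *$x$-satisfiability*, the existence of two solutions at distance $x$. For large $K$ and suitable $a$ they found a gap in the set of distances, and exponentially many separated regions were then exhibited in [3]. Forbidden configurations of more than two solutions have since yielded lower bounds for algorithms [5]. In the other direction, Kızıldağ [15] proved that nearly equidistant tuples exist below their threshold, provided that $K$ grows with $N$ or that a small fraction of the clauses may be violated. A separate line of work describes, at a much finer scale, the surroundings of a *typical* solution [1, 21].

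These results do not tell us what can be found around *every* solution, or around every point of the cube. For example, they leave open how large a region can be free of solutions, and how far the most isolated cluster lies from the others.

Statistical physics suggests a common answer to such questions. At large $K$ the clusters should be placed independently at random, as in Derrida's random energy model [7] and the random subcube model of Mora and Zdeborová [18]. Let $\mathcal R_a\subset\Sigma_N$ be the *random code* which contains each assignment independently with probability $e^{-aN}$. We prove that $S$ and $\mathcal R_a$ agree on a general class of geometrical quantities.

We view an $\ell$-tuple $\boldsymbol\sigma=(\sigma^1,\dots,\sigma^\ell)$ of assignments as an array with $\ell$ rows and $N$ columns. Its *type* $\operatorname{tp}(\boldsymbol\sigma)$ is the empirical distribution of its columns, and it determines all distances between rows. For $I\subset[\ell]$, $\boldsymbol\sigma_I$ is the tuple of rows in $I$. The distance between two $\ell$-tuples is the fraction of columns in which they differ.

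**Definition 1.1.** An *observable* with $m$ arguments assigns a real number $\varphi(\mathcal S;\mathbf z)$ to every non-empty $\mathcal S\subset\Sigma_N$ and every $m$-tuple $\mathbf z$. It is built by finitely many applications of the following rules, chosen independently of $N$.

1. A continuous function of $\operatorname{tp}(\mathbf z)$ is an observable.
2. A continuous function $\mathbb R^k\to\mathbb R$ of $k$ observables is an observable.
3. If $\psi$ is an observable with $m+1$ arguments, then
$$\max_y\psi(\mathcal S;\mathbf z,y),\qquad \min_y\psi(\mathcal S;\mathbf z,y),\qquad \frac1N\ln\sum_y e^{N\psi(\mathcal S;\mathbf z,y)}$$
are observables with $m$ arguments. Here $y$ ranges either over $\mathcal S$ or over $\Sigma_N$.

Three examples with no arguments are
$$\min_{\sigma,\tau\in\mathcal S}|d(\sigma,\tau)-x|,\qquad \max_{z\in\Sigma_N}\min_{\sigma\in\mathcal S}d(z,\sigma),\qquad \frac1N\ln\sum_{z\in\Sigma_N}\Big(\sum_{\sigma\in\mathcal S}e^{-\lambda Nd(z,\sigma)}\Big)^{r}.$$
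The first tests approximate $x$-satisfiability. The second is the covering radius. The third, for real $\lambda$ and $r$, is a version of the local entropy potential of [4].

**Theorem 1.2.** *For every observable $\varphi$ with no arguments there is a continuous function $\varphi^*$ on $(0,\ln2)$ such that, for every $a\in(0,\ln 2)$ and $\epsilon>0$:*

- *$|\varphi(\mathcal R_a)-\varphi^*(a)|\le\epsilon$ w.h.p.;*
- *there is $K_0=K_0(\varphi,a,\epsilon)$ such that for all $K\ge K_0$, w.h.p. $S\neq\emptyset$ and $|\varphi(S)-\varphi^*(a)|\le\epsilon$.*

The probabilistic core of the proof concerns arbitrary targets, which need not be defined by distances. We borrow the word "spread" from the theory of thresholds [11].

**Definition 1.3.** A probability measure $\mu$ on $\ell$-tuples is *$\epsilon$-spread* if, for every non-empty $I\subset[\ell]$, each value of $\boldsymbol\sigma_I$ has $\mu$-probability at most $e^{-(a|I|+\epsilon)N}$.

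**Theorem 1.4.** *For all $a,\epsilon,\ell,C$ there is $K_0$ such that the following holds for $K\ge K_0$. For each $N$, let $\mathcal M_N$ be a deterministic family of at most $e^{CN}$ $\epsilon$-spread measures on $\ell$-tuples. Then w.h.p. every $\mu\in\mathcal M_N$ satisfies*
$$\mu\{\boldsymbol\sigma:\ d(\boldsymbol\sigma,S^\ell)\le\epsilon\}\ \ge\ e^{-(a\ell+\epsilon)N}.\tag{1}$$

For $\ell=1$, any prescribed set of $e^{(a+\epsilon)N}$ assignments thus has a solution within distance $\epsilon$, and this holds for $e^{CN}$ sets at once. The first moment shows that the exponent $a$ is optimal. The tolerance in the distance cannot be removed, since a subcube fixing a positive fraction of the variables w.h.p. contains no solution.

Here are some explicit consequences. Let $x_a\in(0,\frac12)$ solve $H_2(x_a)=a$.

**Corollary 1.5.** *For all $a,\epsilon$ there are $n_0,K_0$ such that for $K\ge K_0$, w.h.p.:*

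1. *Every assignment is within distance $x_a+\epsilon$ of $S$, and only an exponentially small fraction are within $x_a-\epsilon$.*
2. *Every ball of radius $x\in[x_a+\epsilon,\frac12]$ contains between $e^{N(H_2(x)-a-\epsilon)}$ and $e^{N(H_2(x)-a+\epsilon)}$ solutions.*
3. *For every $\sigma\in S$ and $x\in[x_a,1-x_a]$, some $\tau\in S$ satisfies $|d(\sigma,\tau)-x|\le\epsilon$.*
4. *Any two solutions are linked by a chain of at most $n_0$ solutions with steps at most $x_a+\epsilon$. On the other hand, only an exponentially small fraction of the solutions have another solution at a distance in $[\epsilon,x_a-\epsilon]$.*

The difficulty in Theorem 1.4 is its uniformity. A direct union bound cannot work, because $F$ is unsatisfiable with probability at least $N^{-O(1)}$. Concentration of the number of violated clauses would give only approximate solutions. We therefore isolate one likely event which does not depend on the target. On that event, the symmetries of the cube give an exponentially small probability of failure. We then make its rate as large as we wish, by searching in many subcubes which are threatened by almost disjoint sets of clauses.

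Several ingredients have precedents. Our weights extend those of [2, 6], and the pairing of a second moment with concentration goes back to Frieze [12]. The passage from counting estimates to nested quantifiers adapts the closure argument of Shelah and Spencer [20] for sparse random graphs. In coding theory, thresholds for bounded configurations in random codes are computed in [13], and the absence of such configurations is transferred from random linear codes to LDPC codes in [19]. For covering and uniform ball counts in random linear codes, see [9] and its references.

Section 2 gives upper bounds on the number of configurations of solutions. Section 3 gives a lower bound for a single pattern. Theorem 1.4 is proved in Section 4, and Theorem 1.2 and Corollary 1.5 in Section 5. Section 6 discusses the scope of the results.

## 2. Upper bounds: the first moment method

Entropies of tuples are those of their joint type, in nats. If $\boldsymbol\sigma$ has $\ell$ rows, put
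$$s(\boldsymbol\sigma|\mathbf z)=H(\boldsymbol\sigma|\mathbf z)-a\ell .$$
This quantity obeys the chain rule and vanishes when $\boldsymbol\sigma$ is empty. We omit $\mathbf z$ when it is empty. Distributions are compared in total variation.

Let $b_\ell(t)=H_2(t)+t\ell\ln2$ for $0\le t\le\frac12$. We use three standard facts.

- There are $N^{O(1)}$ types with a bounded number of rows. Given $\mathbf z$, the number of $\boldsymbol\tau$ with $\operatorname{tp}(\mathbf z,\boldsymbol\tau)=\operatorname{tp}(\mathbf z,\boldsymbol\sigma)$ lies between $N^{-O(1)}e^{NH(\boldsymbol\sigma|\mathbf z)}$ and $e^{NH(\boldsymbol\sigma|\mathbf z)}$.
- A ball of radius $t$ contains at most $e^{Nb_\ell(t)}$ $\ell$-tuples.
- If $X,X'$ take values in $\{\pm1\}^\ell$ and the laws of $(X,Z)$ and $(X',Z')$ are within $t$, then
$$|H(X|Z)-H(X'|Z')|\le b_\ell(t).\tag{2}$$

To obtain (2), couple the two laws optimally and condition on whether they agree. The bound does not depend on the alphabet of $Z$.

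We also use the *Poisson formula*. Its possible clauses are the $(2N)^K$ lists $(i_1,\dots,i_K;J_1,\dots,J_K)$, with repeated variables allowed. Such a clause is violated by $\sigma$ when $\sigma_{i_k}=J_k$ for all $k$. Each occurs an independent Poisson number of times, with mean $\alpha N/(2N)^K$. For any $a'>a$, the formula $F_K(N,M)$ can be coupled so that w.h.p. it is contained in the Poisson formula with parameter $a'$.

In either model, a random clause is violated by both $\sigma$ and $\tau$ with probability at most $2^{-K}(1-d(\sigma,\tau))^K$. Call a set *$\eta$-separated* if its mutual distances are at least $\eta$. By inclusion–exclusion, an $\eta$-separated set $A$ of $p$ assignments satisfies
$$\mathbf P(A\subset S)\le\exp\big[-aN(p-p^2e^{-\eta K})\big].\tag{3}$$

**Proposition 2.1.** *Fix $\epsilon,\eta,L$ and let $K$ be large. Then w.h.p. every $\eta$-separated $\mathcal C\subset S$ has the following two properties, for all tuples $\mathbf z,\boldsymbol\sigma$ with at most $L$ rows each.*

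**(R1)** *If the rows of $\boldsymbol\sigma$ are distinct elements of $\mathcal C$, then $s(\boldsymbol\sigma)\ge-\epsilon$.*

**(R2)** *The number of tuples $\boldsymbol\tau$ of distinct elements of $\mathcal C$ with $\operatorname{tp}(\mathbf z,\boldsymbol\tau)=\operatorname{tp}(\mathbf z,\boldsymbol\sigma)$ is at most*
$$\exp N\big[s(\boldsymbol\sigma|\mathbf z)-\min_I s(\boldsymbol\sigma_I|\mathbf z)+\epsilon\big],$$
*where $I$ ranges over all sets of rows, including the empty set.*

*The code $\mathcal R_a$ also has these properties w.h.p.*

*Proof.* At most $N^{O(1)}e^{N(a\ell-\epsilon)}$ $\ell$-tuples have $s(\boldsymbol\sigma)<-\epsilon$, so (R1) follows from (3).

For (R2), fix $\mathbf z,\boldsymbol\sigma$, put $h=s(\boldsymbol\sigma|\mathbf z)-\min_Is(\boldsymbol\sigma_I|\mathbf z)$, and choose an integer $n\ge(2L+2)/\epsilon$. Let $X$ count the sequences of $n$ tuples of solutions of the required type, each with distinct rows, such that any two rows in the sequence are equal or at distance at least $\eta$. If (R2) fails, then $X>e^{nN(h+\epsilon)}$.

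There are boundedly many patterns of equalities between the rows. Fix one and choose the tuples in order. A tuple whose rows in $I$ repeat earlier rows can be completed in at most $e^{NH(\boldsymbol\sigma_{I^c}|\mathbf z,\boldsymbol\sigma_I)}$ ways, and it brings $|I^c|$ new assignments. We have
$$H(\boldsymbol\sigma_{I^c}|\mathbf z,\boldsymbol\sigma_I)-a|I^c|=s(\boldsymbol\sigma|\mathbf z)-s(\boldsymbol\sigma_I|\mathbf z)\le h.$$
So (3) gives $\mathbf EX=O(e^{N(nh+1)})$ for large $K$. By Markov's inequality the failure probability is $O(e^{-(2L+1)N})$, and we can sum over the $O(4^{LN})$ choices of $\mathbf z,\boldsymbol\sigma$.

For $\mathcal R_a$ the proof is the same, since $p$ distinct assignments belong to it with probability $e^{-apN}$. $\square$

## 3. Lower bound for one pattern: the second moment method

In this section and the next, $F$ is the Poisson formula.

**Proposition 3.1.** *Let $\mathcal K$ be a finite set. Let $(\kappa,x)$ have a law $\pi$ on $\mathcal K\times\{\pm1\}^\ell$ with no zero entry, such that*
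$$H(x_I|\kappa)>a|I|\qquad\text{for every non-empty }I\subset[\ell].$$
*For every $\delta>0$ and all large $K$ the following holds. For each $N$, fix a labelling of the variables by $\mathcal K$. Let $\Omega\neq\emptyset$ be the set of $\ell$-tuples whose joint type with this labelling is $\pi_N$, where $\pi_N\to\pi$. Then w.h.p.*
$$|\Omega\cap S^\ell|\ge e^{-(a\ell+\delta)N}|\Omega|.$$

As in [2, 6], we count tuples with a weight for each clause. We choose weights that preserve the joint law of any *two* columns. This makes the second moment asymptotic to the square of the first, so that no sharp threshold theorem is needed.

Below, implied constants do not depend on $K$ or $N$. Let $p>0$ be a lower bound on the probabilities $\pi_N(x|\kappa)$, valid for large $N$.

Consider a clause with labels $\kappa_1,\dots,\kappa_K$ and signs $J$. Give the $\ell\times K$ arrays the product measure $\bigotimes_k\pi_N(\cdot|\kappa_k)$. Let $B$ be the set of arrays with some row equal to $J$, and $v$ its measure. Then $v\le\ell e^{-pK}$, and the average of $v$ over $J$ is at most $\ell2^{-K}$.

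**Claim 3.2.** *For large $K$ there is a function $w\ge0$ on arrays, vanishing on $B$, whose conditional expectation given any two columns is $1$, and such that*
$$|w-1+\mathbf 1_B|\le2K^2p^{-2}v.\tag{4}$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the functions of at most two columns. Its kernel is
$$\sum_{T\subset[K],\,|T|\le2}\ \prod_{k\in T}\Big(\frac{\mathbf 1\{x_k=y_k\}}{\pi_N(x_k|\kappa_k)}-1\Big),$$
where $x_k,y_k$ are the columns of the two arrays. This is at most $K^2p^{-2}$ in absolute value. Hence the map $g\mapsto\Pi(\mathbf 1_Bg)$ has norm at most $K^2p^{-2}v\le\frac12$ for the supremum norm.

The equation $g=1+\Pi(\mathbf 1_Bg)$ therefore has a solution with $|g-1|\le2K^2p^{-2}v\le1$. Put $w=(1-\mathbf 1_B)g$. Since $\Pi g=g$, we get $\Pi w=1$. $\square$

Let $W(\boldsymbol\sigma)$ be the product, over the clauses of $F$, of their weights evaluated on the corresponding columns of $\boldsymbol\sigma$. It vanishes outside $S^\ell$. Put $Z=|\Omega|^{-1}\sum_{\boldsymbol\sigma\in\Omega}W(\boldsymbol\sigma)$.

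For $\boldsymbol\sigma\in\Omega$, the labels and columns seen by a uniform clause $c$ are independent samples of $\pi_N$. Thus $\mathbf E_cw=1$. For $\boldsymbol\sigma,\boldsymbol\sigma'\in\Omega$ it follows that
$$\mathbf EW(\boldsymbol\sigma)=1,\qquad \mathbf E\,W(\boldsymbol\sigma)W(\boldsymbol\sigma')=e^{N\Phi},\qquad \Phi=\alpha\,\mathbf E_c[(w-1)(w'-1)],$$
where $w'$ is the weight evaluated on $\boldsymbol\sigma'$. The number $\Phi$ depends only on the joint type $\omega$ of the labelling, $\boldsymbol\sigma$ and $\boldsymbol\sigma'$. Let $\omega^*$ be the law under which the two tuples are independent given the label, and let $\Delta=\|\omega-\omega^*\|_1$.

**Claim 3.3.** *We have*
$$\Phi\le a\sum_{j,j'}\big(1-d(\sigma^j,\sigma'^{j'})\big)^K+O(K^4e^{-pK}),\tag{5}$$
$$|\Phi|=O(K^3\Delta^3)\qquad\text{if }\Delta\le1/K.\tag{6}$$

*Proof.* Write $\Phi=\int G\,d\omega^{\otimes K}$, where $G=\alpha\,\mathbf E_J[(w-1)(w'-1)]$ is a function of the labels and of two arrays $x,x'$. By (4) and the two bounds on $v$,
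$$G=\alpha\,\mathbf E_J[\mathbf 1_B(x)\mathbf 1_B(x')]+O(K^4e^{-pK}).$$
The first term is $a$ times the number of distinct rows common to $x$ and $x'$. This gives (5), and shows that $G=O(1)$.

Now expand $\omega^{\otimes K}=(\omega^*+(\omega-\omega^*))^{\otimes K}$. A term with at most two factors $\omega-\omega^*$ contributes zero: integrate first over the remaining columns of $x$ and use Claim 3.2. The other terms contribute $O\big(\sum_{m\ge3}\binom Km\Delta^m\big)$, which gives (6). $\square$

*Proof of Proposition 3.1.* Two independent uniform elements of $\Omega$ have joint type $\omega$ with probability at most $N^{O(1)}e^{-ND}$. Here $D$ is the mutual information between the two tuples given the label. Pinsker's inequality gives $D\ge\Delta^2/2$. We split $\mathbf EZ^2$ according to the value of $\Delta$.

*Case $\Delta\le N^{-2/5}$.* By (6), $N\Phi=o(1)$. These types contribute at most $1+o(1)$.

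*Case $N^{-2/5}<\Delta\le K^{-4}$.* By (6), $\Phi\le\Delta^2/4$ for large $K$. These types contribute at most $N^{O(1)}e^{-N^{1/5}/4}$.

*Case $\Delta>K^{-4}$.* Fix $0<\eta<p/2$, independent of $K$, such that $H(x_I|\kappa)-|I|H_2(\eta)\ge a|I|+\eta$ under $\pi_N$ for all non-empty $I$ and large $N$. Distinct rows of a tuple in $\Omega$ are at distance at least $p$. So the pairs $(j,j')$ with $d(\sigma^j,\sigma'^{j'})<\eta$ form a matching. Let $I$ be the set of matched indices $j$. By (5),
$$\Phi\le a|I|+O(K^4e^{-\eta K}).$$
If $I$ is empty, we use $D\ge K^{-8}/2$. Otherwise $D\ge H(x_I|\kappa)-|I|H_2(\eta)\ge a|I|+\eta$. In both cases these types contribute an exponentially small amount when $K$ is large.

Thus $\mathbf EZ^2=1+o(1)$, and $Z\ge\frac12$ w.h.p. By (5) with $\boldsymbol\sigma'=\boldsymbol\sigma$ and Markov's inequality, w.h.p.
$$|\Omega|^{-1}\sum_{\boldsymbol\sigma\in\Omega}W(\boldsymbol\sigma)^2\le\tfrac14e^{(a\ell+\delta)N}.$$
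By Cauchy–Schwarz, $W$ is positive on a fraction at least $e^{-(a\ell+\delta)N}$ of $\Omega$. $\square$

With one label and $\ell=2$, the hypothesis reads $2a<\ln2+H_2(x)$. This is the large $K$ form of the $x$-satisfiability threshold suggested in [6, Section 4.5].

## 4. Proof of Theorem 1.4

It is enough to treat the Poisson formula. Indeed, the Poisson statement with parameters $a+\epsilon/(2\ell)$ and $\epsilon/2$ implies (1) for $F_K(N,M)$, by the coupling of Section 2. We assume $\epsilon<1$.

### 4.1 General tools

**Lemma 4.1** (Finner [10]). *Let $E_1,\dots,E_n$ be events determined by a finite family of independent random variables. If each variable influences at most $k$ of the events, then $\mathbf P(\bigcap_tE_t)\le\prod_t\mathbf P(E_t)^{1/k}$.*

For $\Lambda\subset[N]$, let $\Gamma_\Lambda$ be the group of signed permutations of $\Lambda$. An element $g=(q,e)$ acts on a tuple by replacing column $i\in\Lambda$ with $e_i$ times column $q(i)$. It also acts on formulas, with $S(gF)=gS(F)$, and it preserves the law of $F$.

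Let $\operatorname{dist}(g,g')$ be the number of $i$ at which the pairs $(q(i),e_i)$ differ. Then $d(g\boldsymbol\sigma,g'\boldsymbol\sigma)\le\operatorname{dist}(g,g')/N$. The next lemma is a signed form of Maurey's inequality [16].

**Lemma 4.2.** *For non-empty $A\subset\Gamma_\Lambda$ and uniform $g\in\Gamma_\Lambda$,*
$$\mathbf P(g\in A)\ \mathbf P(\operatorname{dist}(g,A)\ge tN)\le e^{-t^2N/16}.$$

*Proof.* Reveal the pairs $(q(i),e_i)$ one at a time. The conditional laws given two values of the next pair can be coupled to differ in at most two places. So the martingale of $\operatorname{dist}(g,A)$ has increments at most $2$. If $m$ is its mean, Azuma's inequality bounds the two probabilities by $e^{-m^2/8N}$ and $e^{-(tN-m)_+^2/8N}$. $\square$

### 4.2 Main steps

We first fix the constants. Let $\delta=\epsilon^2/448$. Choose $\gamma>0$ with $7\gamma\le\epsilon/2$ and $b_\ell(7\gamma)\le\epsilon/4$. Choose integers $k$ and $n$ with
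$$(1-\gamma/2)^k\le\tfrac1{16},\qquad n\ge2k(C+2)/\delta.$$

Call a law on $\{\pm1\}^\ell$ symmetric if it is invariant under $x\mapsto-x$. The *symmetrized type* of $\boldsymbol\sigma$ is the average of $\operatorname{tp}(\boldsymbol\sigma)$ and $\operatorname{tp}(-\boldsymbol\sigma)$. Let $\mathcal P_0$ be a finite set of symmetric laws with no zero entry, such that every symmetric law is within $\gamma$ of one of them. Let $\mathcal P$ consist of those $\pi\in\mathcal P_0$ for which
$$H_\pi(x_I)\ge a|I|+\epsilon/2\qquad\text{for all non-empty }I.\tag{7}$$
Finally, take $\eta>0$ smaller than half of every entry of every $\pi\in\mathcal P_0$, and such that $\ell H_2(\eta)<\epsilon/2$. None of these constants depends on $K$.

We use four terms.

- A *cell* is an orbit of some group $\Gamma_\Lambda$ on $\ell$-tuples.
- A non-empty set $\mathcal O$ of tuples is *rich* if $|\mathcal O\cap S^\ell|\ge e^{-(a\ell+\delta)N}|\mathcal O|$.
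- A clause *threatens* $\mathcal O$ if it is violated by some row of some tuple in $\mathcal O$. The set $\mathcal O\cap S^\ell$ depends only on such clauses.
- A clause is *crowded* for a list $(\mathcal O_1,\dots,\mathcal O_n)$ if it threatens at least $k$ of its members.

The following two lemmas hold for large $K$ and then large $N$. They are proved in Section 4.3.

**Lemma 4.3.** *Let $\mathcal O$ be a cell in whose tuples any two rows are at distance at least $\eta$. Let $\nu$ be an $\frac\epsilon2$-spread measure on $\mathcal O$. Let $E(\mathcal O,\nu)$ be the event that $\mathcal O$ is rich and yet*
$$\nu\{\boldsymbol\sigma:\ d(\boldsymbol\sigma,\mathcal O\cap S^\ell)\le\epsilon/2\}<\tfrac12e^{-(a\ell+\delta)N}.$$
*Then $\mathbf P(E(\mathcal O,\nu))\le e^{-\delta N}$, uniformly in $\mathcal O$ and $\nu$.*

**Lemma 4.4.** *For each $\pi\in\mathcal P$ there is a deterministic collection $\mathcal L_\pi$ of at most $e^N$ lists of $n$ cells, with the following properties.*

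- *(a) In each of these cells, any two rows of a tuple are at distance at least $\eta$. Every tuple whose symmetrized type is within $\gamma$ of $\pi$ is within distance $7\gamma$ of the cell.*
- *(b) For each list, the expected number of crowded clauses in $F$ is at most $3^{-K}N$.*
- *(c) W.h.p. there is a list all of whose cells are rich and for which $F$ contains no crowded clause.*

*Proof of Theorem 1.4.* Let $\mu\in\mathcal M_N$. For some $\pi\in\mathcal P_0$, the tuples whose symmetrized type is within $\gamma$ of $\pi$ have $\mu$-mass at least $1/|\mathcal P_0|$. Let $\mu'$ be $\mu$ conditioned on these tuples.

On the support of $\mu'$, the projection $\boldsymbol\sigma_I$ takes at least $e^{(a|I|+\epsilon)N}/|\mathcal P_0|$ values. Symmetrizing can only increase entropy, so by (2) it takes at most $N^{O(1)}e^{N(H_\pi(x_I)+\epsilon/4)}$ values. Hence $\pi\in\mathcal P$ for large $N$.

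Fix a list $(\mathcal O_1,\dots,\mathcal O_n)\in\mathcal L_\pi$. Let $\nu_t$ be the image of $\mu'$ under a nearest-point map to $\mathcal O_t$. By (a), this map moves tuples by at most $7\gamma$. So each value of $\boldsymbol\sigma_I$ has $\nu_t$-probability at most $|\mathcal P_0|\,e^{\epsilon N/4}e^{-(a|I|+\epsilon)N}$, and $\nu_t$ is $\frac\epsilon2$-spread.

Write $E_t=E(\mathcal O_t,\nu_t)$, and let $U$ be the event that $F$ contains no clause that is crowded for this list. By (b), $\mathbf P(U)\ge e^{-3^{-K}N}$. Given $U$, the multiplicities of the other clauses are independent, and each of them influences fewer than $k$ of the events $E_t$. Lemmas 4.1 and 4.3 give
$$\mathbf P\Big(U\cap\bigcap_tE_t\Big)\le\prod_t\mathbf P(E_t|U)^{1/k}\le e^{-(\delta-3^{-K})Nn/k}\le e^{-(C+2)N}.$$
Summing over $\mu$ and over the lists, w.h.p. none of these intersections occurs.

Now take the list provided by (c). For it, $U$ holds, so some $E_t$ fails. Since $\mathcal O_t$ is rich, a $\nu_t$-mass of at least $\frac12e^{-(a\ell+\delta)N}$ lies within $\epsilon/2$ of $S^\ell$. Going back to $\mu$ adds at most $7\gamma\le\epsilon/2$ to the distance and divides the mass by at most $|\mathcal P_0|$. This proves (1). $\square$

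### 4.3 Detailed proofs

*Proof of Lemma 4.3.* Let $\mathcal O$ be an orbit of $\Gamma=\Gamma_\Lambda$, and put $\mathcal T=\mathcal O\cap S^\ell$. For uniform $g\in\Gamma$, set
$$X(g)=\nu(g\mathcal T),\qquad Q=\mathbf E_gX(g)^2.$$
Since $\Gamma$ is transitive on $\mathcal O$, we have $\mathbf E_gX=|\mathcal T|/|\mathcal O|$. Since $\Gamma$ preserves the law of $F$,
$$\mathbf EQ=\sum_{\boldsymbol\sigma,\boldsymbol\sigma'}\nu(\boldsymbol\sigma)\nu(\boldsymbol\sigma')\,\mathbf P(\boldsymbol\sigma,\boldsymbol\sigma'\in S^\ell).$$

Fix $\boldsymbol\sigma'$, and let $I$ be the set of rows of $\boldsymbol\sigma$ at distance less than $\eta$ from some row of $\boldsymbol\sigma'$. A given non-empty $I$ has $\nu$-probability at most
$$\big(\ell e^{NH_2(\eta)}\big)^{|I|}e^{-(a|I|+\epsilon/2)N}\le e^{-a|I|N}.$$
The other $2\ell-|I|$ rows of the two tuples form an $\eta$-separated set. So (3) gives $\mathbf EQ\le2^\ell e^{-(2a\ell-\delta)N}$ for large $K$. Hence
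$$Q\le e^{-(2a\ell-3\delta)N}\tag{8}$$
except with probability at most $2^\ell e^{-2\delta N}$.

Richness and (8) are both invariant under $F\mapsto gF$. Fix a formula with both properties. By the Paley–Zygmund inequality, the set
$$A=\{g:\ X(g)\ge\tfrac12e^{-(a\ell+\delta)N}\}$$
has measure at least $\frac14e^{-5\delta N}$.

Suppose $\operatorname{dist}(g',g)\le\epsilon N/2$ for some $g\in A$. Then every element of $g\mathcal T$ is within $\epsilon/2$ of $g'\mathcal T$, so $E(\mathcal O,\nu)$ fails for the formula $g'F$. By Lemma 4.2, the remaining $g'$ have measure at most $4e^{5\delta N-\epsilon^2N/64}=4e^{-2\delta N}$. Since $g'F$ has the law of $F$,
$$\mathbf P(E(\mathcal O,\nu))\le(2^\ell+4)e^{-2\delta N}\le e^{-\delta N}.\qquad\square$$

*Proof of Lemma 4.4.* Choose partial assignments $\rho^1,\dots,\rho^n\in\{1,-1,*\}^N$ whose joint type tends to the product law with marginals $(\frac\gamma2,\frac\gamma2,1-\gamma)$. Let $R_t=\{i:\rho^t_i\ne*\}$. Let $\beta>0$ be a small constant, chosen below independently of $K$.

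*Rich sets.* For each $t$, apply Proposition 3.1 with the labelling $\rho^t$, with $\delta/2$ in place of $\delta$, and with the following law of a column. Given the label $*$, its law is $\pi$. Given the label $\pm1$, it equals $\pm(1,\dots,1)$ with probability $1-\beta$ and is uniform otherwise. The hypothesis holds, because (7) gives $(1-\gamma)H_\pi(x_I)>a|I|$.

Let $\Omega_t$ be the resulting type class, enlarged by allowing arbitrary sign changes of the columns outside $R_t$. Since $\pi$ is symmetric, the enlargement multiplies its size by $e^{o(N)}$. So w.h.p. all the $\Omega_t$ are rich.

*The lists.* A *coarse list* $(\Omega_1',\dots,\Omega_n')$ is obtained by prescribing, in each $\Omega_t$, the columns on $R_t$. At most $\beta N$ of these columns deviate from $\rho^t_i(1,\dots,1)$. So there are at most $e^{\beta_1N}$ coarse lists, where $\beta_1=nb_\ell(\beta)$.

Given a coarse list and a set $V$ of at most $2\beta_1N$ variables, prescribe in each $\Omega'_t$ the columns on $V$ as well. Keep only those choices for which all $n$ sets are non-empty. The $t$-th set is then a cell, with $\Lambda=[N]\setminus(R_t\cup V)$, because the only remaining constraint fixes the number of columns of each kind, up to sign, in $\Lambda$.

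Let $\mathcal L_\pi$ be the collection of these lists. Its size is at most
$$\exp N\big[\beta_1+H_2(2\beta_1)+2\beta_1n\ell\ln2\big].$$
We choose $\beta$ so small that this is at most $e^N$, that $2\beta_1\le\gamma/2$, and that $k\beta\le1/20$.

*Property (a).* The separation of the rows follows from the choice of $\eta$. Let $\boldsymbol\sigma$ have symmetrized type within $\gamma$ of $\pi$, and let $\boldsymbol\tau$ belong to the cell. Their symmetrized types are within $2\gamma+o(1)$, and $|\Lambda^c|\le2\gamma N$. Changing at most $(4\gamma+o(1))N$ columns of $\boldsymbol\sigma$ in $\Lambda$ therefore makes its column counts there, up to sign, equal to those of $\boldsymbol\tau$. Copying $\boldsymbol\tau$ on $\Lambda^c$ then gives an element of the cell, at distance at most $7\gamma$ from $\boldsymbol\sigma$.

*Property (b).* Fix a coarse list and $k$ indices $t$. A clause which threatens all $k$ sets $\Omega_t'$ contains no literal made true by one of these $\rho^t$ at a non-deviating column. The fraction of literals left available is at most
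$$(1-\gamma/2)^k+k\beta+o(1)\le\tfrac18.$$
So the expected number of crowded clauses is at most $\binom nk\alpha N8^{-K}\le3^{-K}N$ for large $K$. Passing to subsets cannot create crowded clauses, which proves (b).

*Property (c).* For a given coarse list, the number of crowded clauses in $F$ is Poisson with mean at most $3^{-K}N$. It exceeds $2\beta_1N/K$ with probability at most
$$\Big(\frac{eK3^{-K}}{2\beta_1}\Big)^{2\beta_1N/K}\le e^{-2\beta_1N}$$
for large $K$. So w.h.p. this happens for no coarse list.

Assume this, and assume that all the $\Omega_t$ are rich. Any partition of a rich set has a rich part. Hence there is a coarse list of rich sets. Let $V$ be the set of variables in the clauses of $F$ that are crowded for it, so that $|V|\le2\beta_1N$. Partition again according to the columns on $V$, and choose rich cells $\mathcal O_t\subset\Omega_t'$.

A clause of $F$ which was not crowded before is still not crowded. A clause of $F$ which was crowded has all its variables in $V$. On $V$, all elements of $\mathcal O_t$ agree with one tuple of solutions, so this clause threatens no $\mathcal O_t$. $\square$

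## 5. Proof of Theorem 1.2

### 5.1 Regular sets

We return to $F=F_K(N,M)$ and collect our estimates in a deterministic definition.

**Definition 5.1.** A non-empty set $\mathcal C\subset\Sigma_N$ is *$(\epsilon,L)$-regular* if $N\ge L$ and, for all tuples $\mathbf z,\boldsymbol\sigma$ with at most $L$ rows each, it satisfies (R1), (R2) and the following.

**(R3)** If $s(\boldsymbol\sigma_I|\mathbf z)\ge\epsilon$ for every non-empty $I$, then at least $e^{N(s(\boldsymbol\sigma|\mathbf z)-\epsilon)}$ tuples $\boldsymbol\tau$ of elements of $\mathcal C$ have $\operatorname{tp}(\mathbf z,\boldsymbol\tau)$ within $\epsilon$ of $\operatorname{tp}(\mathbf z,\boldsymbol\sigma)$.

"Sufficiently regular" means $(\epsilon,L)$-regular with $\epsilon$ small enough and $L$ large enough.

**Lemma 5.2.** *Fix $\epsilon$ and $L$. W.h.p. $\mathcal R_a$ is $(\epsilon,L)$-regular. For every small enough $\eta>0$ and all large $K$, w.h.p. every maximal $\eta$-separated subset of $S$ is $(\epsilon,L)$-regular.*

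*Proof.* Proposition 2.1 gives (R1) and (R2). Both sets are non-empty w.h.p.; for $S$, apply Theorem 1.4 to the uniform measure on $\Sigma_N$.

For $(\mathbf z,\boldsymbol\sigma)$ as in (R3), let $\mu$ be uniform on the class $\{\boldsymbol\tau:\operatorname{tp}(\mathbf z,\boldsymbol\tau)=\operatorname{tp}(\mathbf z,\boldsymbol\sigma)\}$. Its marginals are uniform on the corresponding classes, so $\mu$ is $\eta$-spread when $\eta<\epsilon$ and $N$ is large. There are $O(4^{LN})$ such measures.

By Theorem 1.4, w.h.p. each such class has at least $N^{-O(1)}e^{N(s(\boldsymbol\sigma|\mathbf z)-\eta)}$ elements within $\eta$ of a tuple of solutions. If $\mathcal C$ is a maximal $\eta$-separated subset of $S$, these elements are within $(L+1)\eta$ of tuples from $\mathcal C$. Dividing by the size of a ball of that radius gives (R3) for small $\eta$.

For $\mathcal R_a$, we may delete repeated rows of $\boldsymbol\sigma$, which only increases $s(\boldsymbol\sigma|\mathbf z)$. Let $X$ count the elements of the class with all rows in $\mathcal R_a$. Janson's inequality [14, Theorem 2.14] gives
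$$\mathbf P(X\le\mathbf EX/2)\le\exp[-(\mathbf EX)^2/8\bar\Delta],$$
where $\bar\Delta$ is the expected number of ordered pairs of counted tuples sharing a row. The hypothesis of (R3) gives $\bar\Delta\le N^{O(1)}e^{-\epsilon N}(\mathbf EX)^2$. The failure probability is doubly exponentially small, and a union bound concludes. $\square$

### 5.2 Main steps

Every observable is bounded. It is also uniformly continuous in $\mathbf z$, and in $\mathcal S$ for the Hausdorff distance, uniformly in $N$. Both facts follow by induction on Definition 1.1. For sums over $\mathcal S$, note that a nearest-point map between sets at Hausdorff distance $t\le\frac12$ has fibres of size at most $e^{NH_2(t)}$.

The value of an observable at $\mathbf z$ is not determined by $\operatorname{tp}(\mathbf z)$, because $\mathbf z$ may lie unusually close to a few elements of the set. We therefore adjoin those elements to $\mathbf z$.

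A *marked tuple* for $\mathcal C$ is a tuple in which some rows, all belonging to $\mathcal C$, are marked. A tuple is *fresh* for it if its rows are distinct elements of $\mathcal C$ and differ from all the marked rows. The marked tuple $\mathbf z$ is *$(\theta,L)$-closed* if
$$s(\mathbf u|\mathbf z)\ge-\theta\qquad\text{for every fresh }\mathbf u\text{ with at most }L\text{ rows}.$$
Let $\mathcal C\subset\Sigma_N$ and $\mathcal C'\subset\Sigma_{N'}$. Marked tuples $\mathbf z$ for $\mathcal C$ and $\mathbf z'$ for $\mathcal C'$ are *$(\theta,L)$-matched* if they have the same number of rows and the same marked positions, their types are within $\theta$, and both are $(\theta,L)$-closed.

**Lemma 5.3.** *For every observable $\varphi$ and $\epsilon>0$ there are $\theta>0$ and $L\ge1$ with the following property. Let $\mathbf z,\mathbf z'$ be $(\theta,L)$-matched tuples with $m$ rows, and let $\mathcal C,\mathcal C'$ be sufficiently regular in terms of $a,\varphi,\epsilon,m$. Then the values of $\varphi$ for $\mathcal C$ and for $\mathcal C'$, with corresponding rows of $\mathbf z$ and $\mathbf z'$ as arguments, differ by at most $\epsilon$.*

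The proof is given in Section 5.3.

*Proof of Theorem 1.2.* By (R1), the empty tuples of two sufficiently regular sets are matched. By Lemma 5.3, $\varphi$ therefore takes nearly the same value on all sufficiently regular sets, whatever their dimensions. Such sets exist by Lemma 5.2. So their values converge to a number $\varphi^*(a)$ as the regularity improves.

Lemma 5.2 now gives the statement for $\mathcal R_a$. It also gives the statement for $S$, since $S$ is within Hausdorff distance $\eta$ of a maximal $\eta$-separated subset, and $\eta$ is arbitrarily small.

Finally, if $|a'-a|\le\epsilon/(2L)$, a set which is $(\epsilon/2,L)$-regular for $a'$ is $(\epsilon,L)$-regular for $a$. Hence $\varphi^*$ is continuous. $\square$

### 5.3 Proof of Lemma 5.3

We use induction on Definition 1.1. The first two rules are immediate from uniform continuity. A maximum of $\psi$ is within $(\ln2)/r$ of $(rN)^{-1}\ln\sum e^{rN\psi}$, and a minimum is a maximum up to signs. So it suffices to treat
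$$\varphi=\frac1N\ln\sum_ye^{N\psi(\cdot,y)},$$
assuming the lemma for $\psi$. We write $\varphi(\mathbf z)$ and $\psi(\mathbf z,y)$ for the values on the chosen rows. By symmetry, and after rescaling $\epsilon$, it is enough to prove that $\varphi(\mathbf z')\ge\varphi(\mathbf z)-4\epsilon$.

**Constants.** Let $(\theta_0,L_0)$ work for $\psi$ and $\epsilon$. Decrease $\theta_0$ so that $\theta_0\le\min(a/2,\epsilon)$, $H_2(\theta_0)\le\epsilon$, and $\psi$ changes by at most $\epsilon$ when $y$ moves by $\theta_0$. Put
$$\lambda=\theta_0/L_0,\qquad B=\lceil1/\lambda\rceil,\qquad L=B+L_0,\qquad\xi=\theta_0/10.$$
Choose $0<\zeta\le\xi$ with $b_{B+1}(2\zeta)\le\xi$. Then choose $0<\theta\le\zeta/2$ with
$$\theta+b_B(\theta)\le\zeta(\ln2-a)/2.$$
These constants do not depend on $m$. Below, $o(1)$ denotes a quantity which is as small as we wish when $\mathcal C,\mathcal C'$ are sufficiently regular. We write $|\mathbf v|$ for the number of rows of $\mathbf v$.

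**Step 1: closing a new point.** For each $y$, choose a tuple $\mathbf v=\mathbf v(y)$, fresh for $\mathbf z$ and with $0\le|\mathbf v|\le L$, which minimizes
$$s(\mathbf v|\mathbf z,y)+\lambda|\mathbf v|.$$
The minimum is at most $0$. Since $\mathbf z$ is closed, $s(\mathbf v|\mathbf z,y)\ge s(\mathbf v|\mathbf z)-\ln2\ge-1$. Hence $|\mathbf v|\le B$.

Mark the rows of $\mathbf v$ and leave $y$ unmarked. Comparing $\mathbf v$ with its extensions by at most $L_0$ rows shows that $(\mathbf z,y,\mathbf v)$ is $(\theta_0,L_0)$-closed. Comparing it with its subtuples gives
$$s(\mathbf v|\mathbf z,y)\le s(\mathbf v_I|\mathbf z,y)\qquad\text{for all }I.\tag{9}$$
If $y\in\mathcal C$, then $y$ equals a marked row. Otherwise $y$ would be fresh, with $s(y|\mathbf z,y,\mathbf v)=-a<-\theta_0$.

**Step 2: an upper bound on $\varphi(\mathbf z)$.** Group the terms of the sum according to the type of $(\mathbf z,y,\mathbf v(y))$. There are polynomially many groups. Take the group with the largest contribution, and in it a point $y$ which maximizes $\psi(\mathbf z,y)$. Fix this $y$ and its $\mathbf v$, and put
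$$h=H(y,\mathbf v|\mathbf z)-a|\mathbf v|=s(\mathbf v|\mathbf z)+H(y|\mathbf z,\mathbf v).$$
By (R2) and the closedness of $\mathbf z$, the group has at most $e^{N(h+\theta+o(1))}$ elements. Thus
$$\varphi(\mathbf z)\le h+\theta+\psi(\mathbf z,y)+o(1).\tag{10}$$

**Step 3: candidates in $\mathcal C'$.** Let $(Z,Y,V)$ have law $\operatorname{tp}(\mathbf z,y,\mathbf v)$. Couple it with $Z'$, of law $\operatorname{tp}(\mathbf z')$, so that $\mathbf P(Z\ne Z')\le\theta$. Let $\tilde V$ equal $V$ with probability $1-\zeta$, and an independent uniform vector otherwise. By concavity of entropy, (2), and the closedness of $\mathbf z$, every non-empty $I$ satisfies
$$H(\tilde V_I|Z')\ge(1-\zeta)\big(a|I|-\theta-b_B(\theta)\big)+\zeta|I|\ln2\ \ge\ a|I|+\zeta(\ln2-a)/2.$$

Round the law of $(Z',\tilde V)$ to a possible joint type with $\mathbf z'$, and apply (R3). We obtain at least
$$\exp N'\big[H(\tilde V|Z')-a|\mathbf v|-o(1)\big]$$
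tuples $\mathbf v'$ from $\mathcal C'$ whose joint type with $\mathbf z'$ is within $o(1)$ of that law. They are fresh, because their rows are at distance at least $\zeta/2-o(1)$ from each other and from the rows of $\mathbf z'$. If $\mathbf v$ is empty, we simply take $\mathbf v'$ empty.

For each $\mathbf v'$, there are at least $e^{N'(H(Y|Z',\tilde V)-o(1))}$ points $y'\in\Sigma_{N'}$ for which $\operatorname{tp}(\mathbf z',y',\mathbf v')$ is within $o(1)$ of the law of $(Z',Y,\tilde V)$. Call these pairs $(y',\mathbf v')$ *candidates*.

The type of a candidate is within $2\zeta$ of $\operatorname{tp}(\mathbf z,y,\mathbf v)$. By (2), each conditional entropy of the new rows changes by at most $\xi$. In particular there are at least $e^{N'(h-\xi-o(1))}$ candidates.

**Step 4: most candidates are closed.** Mark the rows of $\mathbf v'$. If $(\mathbf z',y',\mathbf v')$ is not $(\theta_0,L_0)$-closed, then some fresh $\mathbf u$ with at most $L_0$ rows has $s(\mathbf u|\mathbf z',y',\mathbf v')<-\theta_0$. The tuple $(\mathbf v',\mathbf u)$ is fresh for $\mathbf z'$ and has at most $L$ rows.

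By (R2) and the closedness of $\mathbf z'$, the number of triples $(y',\mathbf v',\mathbf u)$ of any one such type is at most
$$\exp N'\big[s(\mathbf v',\mathbf u|\mathbf z')+\theta+H(y'|\mathbf z',\mathbf v',\mathbf u)+o(1)\big].$$
By the chain rule, the bracket equals
$$H(y',\mathbf v'|\mathbf z')-a|\mathbf v'|+s(\mathbf u|\mathbf z',y',\mathbf v')+\theta+o(1)\ \le\ h-8\xi+o(1).$$
There are polynomially many types, so at least half of the candidates are closed. Each of them is $(\theta_0,L_0)$-matched with $(\mathbf z,y,\mathbf v)$ and has at most $m+1+B$ rows. The induction hypothesis gives $\psi(\mathbf z',y')\ge\psi(\mathbf z,y)-\epsilon$.

**Step 5: a lower bound on $\varphi(\mathbf z')$.** By (9) and (2), every candidate satisfies
$$s(\mathbf v'|\mathbf z',y')-\min_Is(\mathbf v'_I|\mathbf z',y')\le2\xi.$$
By (R2), applied with $(\mathbf z',y')$ in place of $\mathbf z$, a given $y'$ therefore occurs in at most $e^{N'(2\xi+o(1))}$ candidates. So at least $e^{N'(h-3\xi-o(1))}$ distinct points $y'$ occur in closed candidates.

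If the sum ranges over the whole cube, this and (10) give
$$\varphi(\mathbf z')\ge h-3\xi+\psi(\mathbf z,y)-\epsilon-o(1)\ge\varphi(\mathbf z)-2\epsilon.$$

If the sum ranges over $\mathcal C$, then $y$ equals a marked row, by Step 1. Each $y'$ is then within $\theta_0$ of the corresponding marked row, which belongs to $\mathcal C'$. Replace $y'$ by that row. This divides the count by at most $e^{N'H_2(\theta_0)}$ and lowers $\psi$ by at most $\epsilon$. Hence $\varphi(\mathbf z')\ge\varphi(\mathbf z)-4\epsilon$. $\square$

### 5.4 Proof of Corollary 1.5

We may assume that $\epsilon$ is small. Let $\mathcal C$ be a maximal $\eta$-separated subset of $S$ which is $(\epsilon',L)$-regular, where $\eta\le\epsilon'\ll\epsilon$ and $L$ is large.

For any $z$, apply (R3) to the assignment obtained by flipping a fraction $x$ of the entries of each sign of $z$. If $H_2(x)\ge a+2\epsilon'$, we find at least $e^{N(H_2(x)-a-2\epsilon')}$ solutions whose distance from $z$ is within $2\epsilon'$ of $x$. This proves the first half of statement 1, the lower bound in statement 2, and statement 3.

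For the upper bound in statement 2, apply (R2) to single rows and use $H(\sigma|z)\le H_2(d(\sigma,z))$. Every solution is within $\eta$ of $\mathcal C$, and each element of $\mathcal C$ accounts for at most $e^{NH_2(\eta)}$ solutions. The second half of statement 1 follows from $\mathbf E|S|\le e^{N(\ln2-a)}$ and $H_2(x_a-\epsilon)<a$.

For statement 4, let $x=x_a+\epsilon/2$ and $n=\lceil4/\epsilon\rceil$. Given the values $X_0,X_{n+1}$ of two solutions in a column, define $X_1,\dots,X_n$ as follows. Draw $T$ uniformly from $\{1,\dots,n+1\}$. For $t<T$, run a chain forward from $X_0$ which changes sign with probability $x$ at each step. For $t\ge T$, run an independent such chain backward from $X_{n+1}$.

Consecutive values differ with probability at most $x+1/(n+1)$. Conditioning on $T$ gives
$$H(X_I|X_0,X_{n+1})\ge|I|H_2(x)>a|I|$$
for every non-empty $I$. So (R3) provides the chain of solutions, with $n_0=n+2$.

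Finally, by (3), the expected number of pairs of solutions at a distance in $[\epsilon,x_a-\epsilon]$ is at most $e^{N(\ln2+H_2(x_a-\epsilon)-2a+\epsilon')}$ for large $K$. The case $x=\frac12$ above gives $|S|\ge e^{N(\ln2-a-2\epsilon')}$, which is exponentially larger. Markov's inequality concludes. $\square$

## 6. Discussion and conclusion

The $x$-satisfiability of [6] examines the solution space with two existential quantifiers. Theorem 1.2 allows any fixed number of existential, universal and counting operations. At large $K$, and at distances of order $N$, all such questions have the answer given by a random code. In particular there are no exceptional holes, no exceptionally dense regions and no exceptionally isolated clusters at this scale. The statements concern exact solutions, and $K$ does not grow with $N$.

The result has three limitations. First, the errors vanish only as $K\to\infty$, and we have not tracked their size, so nothing follows for a given small $K$. Second, distances which tend to zero with $K$ are invisible to our observables. These include the interior of a cluster, where the solution set certainly differs from a random code. Third, $a$ is fixed, which leaves out the onset of clustering at $a\approx(\ln K)/K$.

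A natural next step is to resolve distances of order $1/K$. At that scale the cost $a\ell$ of a tuple should be replaced by $a$ times the expected number of distinct values that its rows take on $K$ random variables. We do not know whether a limit theorem like Theorem 1.2 holds there.

## References

1. D. Achlioptas, A. Coja-Oghlan, Algorithmic barriers from phase transitions, FOCS 2008.
2. D. Achlioptas, Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, J. Amer. Math. Soc. 17 (2004).
3. D. Achlioptas, F. Ricci-Tersenghi, On the solution-space geometry of random constraint satisfaction problems, STOC 2006.
4. C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti, R. Zecchina, Subdominant dense clusters allow for simple learning and high computational performance in neural networks with discrete synapses, Phys. Rev. Lett. 115 (2015).
5. G. Bresler, B. Huang, The algorithmic phase transition of random $k$-SAT for low degree polynomials, FOCS 2021.
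6. H. Daudé, M. Mézard, T. Mora, R. Zecchina, Pairs of SAT-assignments in random Boolean formulæ, Theoret. Comput. Sci. 393 (2008).
7. B. Derrida, Random-energy model: an exactly solvable model of disordered systems, Phys. Rev. B 24 (1981).
8. J. Ding, A. Sly, N. Sun, Proof of the satisfiability conjecture for large $k$, Ann. of Math. 196 (2022).
9. D. Doron, T. Leonov, J. Mosheiff, H. Navas, N. Resch, J. Ribeiro, Discrepancy for random linear codes, arXiv:2606.24471.
10. H. Finner, A generalization of Hölder's inequality and some probability inequalities, Ann. Probab. 20 (1992).
11. K. Frankston, J. Kahn, B. Narayanan, J. Park, Thresholds versus fractional expectation-thresholds, Ann. of Math. 194 (2021).
12. A. Frieze, On the independence number of random graphs, Discrete Math. 81 (1990).
13. V. Guruswami, J. Mosheiff, N. Resch, S. Silas, M. Wootters, Threshold rates for properties of random codes, IEEE Trans. Inform. Theory 68 (2022).
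14. S. Janson, T. Łuczak, A. Ruciński, *Random Graphs*, Wiley, 2000.
15. E. C. Kızıldağ, Sharp thresholds for the overlap gap property: Ising $p$-spin glass and random $k$-SAT, arXiv:2309.09913.
16. B. Maurey, Construction de suites symétriques, C. R. Acad. Sci. Paris 288 (1979).
17. M. Mézard, T. Mora, R. Zecchina, Clustering of solutions in the random satisfiability problem, Phys. Rev. Lett. 94 (2005).
18. T. Mora, L. Zdeborová, Random subcubes as a toy model for constraint satisfaction problems, J. Stat. Phys. 131 (2008).
19. J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, M. Wootters, LDPC codes achieve list decoding capacity, FOCS 2020.
20. S. Shelah, J. Spencer, Zero-one laws for sparse random graphs, J. Amer. Math. Soc. 1 (1988).
21. C. Wang, Y. Yin, Y. Yu, Y. Zhang, Single-variable connectivity in random $k$-SAT, arXiv:2611.05981.
22. The random $k$-SAT threshold, preprint, arXiv:2612.21251.
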